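# Spectral Clustering with Arbitrary Links and Weak Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Links and attributes both carry information about communities, and either may be too noisy to use alone. We ask how accurately two clusters can be recovered from both on an arbitrary weighted graph. The links follow no random model. We assume that the clusters cut at most a fraction $\phi$ of the link weight in expectation, and that the attributes of different objects are independent given the clusters.

We give a polynomial-time algorithm that is nearly minimax on every graph. Suppose some procedure guarantees error $r$ on the graph from attributes of strength $\varepsilon\le1$. Our algorithm, given $\phi,\varepsilon,r$ and sub-Gaussian attribute scores that are stronger by a universal constant, guarantees error $O(r\sqrt{\log(2/\varepsilon)})$. The factor depends neither on the graph nor on its size. For a fixed number of symmetric binary attributes with unknown parameters, an eigenvector of a hybrid similarity metric replaces the scores.

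Finally, we show that one bounded attribute, whose cluster means differ by $2\varepsilon$, suffices to find a normalized cut within $O(\sqrt{\log(2/\varepsilon)})$ of that of a hidden partition of constant balance. Without attributes, the best known factor is $O(\sqrt{\log n})$.

## 1 Introduction

A relational dataset describes each object twice: through its own attributes and through its links to other objects. Often neither description determines the communities. A single word says little about the topic of a paper, and a citation graph may have many sparse cuts that have nothing to do with topic. The hope behind hybrid clustering is that the links will indicate which attribute values to pool, and that the pooled values will indicate which cut is the right one.

Neville, Adler and Jensen [21] studied this idea by building hybrid similarity metrics for the normalized cut algorithm of Shi and Malik [25]. Their simulations suggested that accuracy is governed by two quantities: the transition weight that a metric sends across clusters, and its variance. They asked how metrics should be designed and when performance is optimal, and they left finite-sample bounds open. Sharp answers have since been found for graphs drawn from block models. Those answers do not say what can be achieved on a given citation graph or gene network.

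This paper addresses these questions for two clusters on every weighted graph, with conditionally independent attributes that may be arbitrarily weak. There are three results.

- **A limit on all procedures.** A semidefinite program trades inter-cluster weight against variance. Its value bounds the minimax error of every procedure from below, up to a factor $O(\sqrt{\log(2/\varepsilon)})$ (Proposition 5).
- **A nearly optimal algorithm.** Given attributes stronger by a constant factor, and the target error as a tuning parameter, a polynomial-time algorithm comes within the same factor of the minimax error (Proposition 2).
- **An approximation for normalized cut.** For a hidden partition of constant balance, a weak attribute replaces the $\sqrt{\log n}$ of Arora, Rao and Vazirani [4] by $\sqrt{\log(2/\varepsilon)}$ (Proposition 8).

We first state the problem, and then describe the algorithm and its guarantee. Next, we prove the lower and upper bounds on accuracy. We then treat the normalized cut objective and examine how far the analysis can be improved. We close with related work and the remaining limitations.

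## 2 Clustering Relational Data

The objects form a set $V$ of size $n\ge2$. The graph $G$ puts weights $w_{uv}\ge0$ on unordered pairs, and the weights sum to one. For a symmetric function $d$, let $w(d)=\sum_{u<v}w_{uv}d(u,v)$.

A cluster $A\subseteq V$ has labels $\sigma_v=+1$ on $A$ and $\sigma_v=-1$ elsewhere. Let $d_A(u,v)=\mathbf 1\{\sigma_u\ne\sigma_v\}$ and $\operatorname{cut}(A)=w(d_A)$. For $\phi>0$, a random set $A$ is *$\phi$-cohesive* if $E\operatorname{cut}(A)\le\phi$. This says that a random link joins different clusters with probability at most $\phi$. Fixed sets are included, so our upper bounds also apply when the links were generated from $A$ or chosen adversarially.

Given the graph and $A$, the attribute vectors $X_v$ are independent, and $X_v$ has law $P_{\sigma_v}$. Call $Z$ *$q$-sub-Gaussian* if $Ee^{tZ}\le e^{qt^2/2}$ for all real $t$. The attributes have

- *strength at most $\varepsilon$* if $\mathrm{KL}(P_+\|P_-)\le2\varepsilon^2$;
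- *strength at least $\varepsilon$* if a score $z_v=z(X_v)$ is available such that $z_v-\sigma_v$ is $\varepsilon^{-2}$-sub-Gaussian given $A$.

Gaussian attributes $N(\pm\mu,I)$ satisfy both definitions with $\varepsilon=\|\mu\|$.

In the *binary model*, which contains the synthetic attribute model of [21], $X_v\in\{\pm1\}^p$ has conditionally independent coordinates and mean $\sigma_v\theta$. The score $\langle\theta,X_v\rangle/\|\theta\|^2$ shows that the strength is at least $\|\theta\|$. It is at most $1.3\|\theta\|$ when all $|\theta_\ell|\le0.9$. In both examples, a constant number of independent copies of the attributes increases the strength by any desired constant factor.

A *procedure* is any randomized map from the attributes to a set $\hat A$. It may depend on $G,\phi,P_+,P_-$, and its running time is unrestricted. Its error is $E|\hat A\triangle A|/n$. The minimax error on $G$ is

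$$R(\phi)=\inf_{\text{procedures}}\ \sup_{\phi\text{-cohesive }A}\ \frac1nE|\hat A\triangle A| .$$

Suppose a procedure has error at most $r$ on all $\phi$-cohesive sets. Mixing an arbitrary random set $A$ with the empty set shows that

$$\text{its error on }A\ \le\ r\max\{1,\ E\operatorname{cut}(A)/\phi\}.\tag{1}$$

In particular, $R(\kappa\phi)\le\kappa R(\phi)$ for $\kappa\ge1$. If the strength is at most $\varepsilon$, we also have

$$R(\phi)\ge\tfrac14e^{-2n\varepsilon^2}.\tag{2}$$

To see this, compare $A=\emptyset$ with $A=V$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ [26].

## 3 Spectral Clustering

The *LinkAsFilter* metric of [21] compares attributes along existing links. We instead use the whole graph to decide which attributes each object should pool.

For real $k\in[1,n]$, a *$k$-average* is a vector $m$ with $\sum_um_u=1$ and $\|m\|^2\le1/k$. Negative entries are allowed. A *$k$-filter* is a matrix $M$ whose rows are $k$-averages. It reduces variance at least as much as averaging $k$ objects does.

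A *squared Euclidean metric* is a function $d(u,v)=\|y_u-y_v\|^2$ that satisfies the triangle inequality. Distinct objects may be at distance zero. Let $\mathcal D(\phi)$ be the compact convex set of such metrics with $d\le1$ and $w(d)\le\phi$. Define

$$\operatorname{bias}(M,d)=\frac1n\sum_v\Big\|y_v-\sum_uM_{vu}y_u\Big\|^2 .$$

For a cluster, $\operatorname{bias}(M,d_A)=\|M\sigma-\sigma\|^2/4n$. This is the mean square of the weight that an object sends to the other cluster.

The bias is convex in $M$. It is linear in $d$, because $\sum_u m_u=1$ implies

$$\Big\|y_v-\sum_um_uy_u\Big\|^2=\sum_um_ud(u,v)-\frac12\sum_{u,u'}m_um_{u'}d(u,u').$$

Let $b_v(d)$ be the minimum of this expression over $k$-averages $m$. By the minimax theorem,

$$B(\phi,k):=\min_{k\text{-filters }M}\ \max_{d\in\mathcal D(\phi)}\operatorname{bias}(M,d)=\max_{d\in\mathcal D(\phi)}\frac1n\sum_vb_v(d).\tag{3}$$

Both sides are convex programs, solvable to accuracy $2^{-\mathrm{poly}(n)}$ in polynomial time by the ellipsoid method. As is customary, we treat their solutions, and eigenvectors, as exact.

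### 3.1 Algorithm

- *Input:* $G$, the attributes, and parameters $\phi,k,\lambda$.
- *Algorithm:*
  1. Compute a filter $M_0$ that attains the minimum in (3).
  2. Let $\Pi$ project onto the eigenvectors of $(I-M_0)^\top(I-M_0)$ with eigenvalue at most $1/4$. Set $M=M_0\Pi$.
  3. Compute a vector $x$ in one of two ways.
     - (a) If scores are available, let $x=Mz$.
     - (b) In the binary model, let $X$ be the $n\times p$ attribute matrix. Let $x$ be a leading eigenvector of the similarity matrix $W=MXX^\top M^\top$.
  4. Let $\tilde A=\{v:x_v>0\}$.
  5. Return a set $\hat A$ that minimizes $|S\triangle\tilde A|/n+\lambda\operatorname{cut}(S)$ over $S\subseteq V$.

The entries of $XX^\top$ are an affine function of the matching coefficient, so $W$ is attribute similarity filtered through the links. Step 3(b) does not use $\theta$. Step 5 is a single minimum $s$–$t$ cut [17].

### 3.2 Algorithm Correctness

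**Proposition 1.** *The rows of $M$ have squared norm at most $1/k$, and $\|M\|_{\rm op}\le3/2$. For every $\phi$-cohesive $A$,*
$$E\|M\sigma-\sigma\|^2\le36\,nB(\phi,k).$$

*Proof.* Projection does not lengthen rows, and $\|M\|_{\rm op}\le\|\Pi\|_{\rm op}+\|(I-M_0)\Pi\|_{\rm op}\le3/2$.

The definition of $\Pi$ gives $\|(I-\Pi)\sigma\|\le2\|(I-M_0)\sigma\|$ and $\|(I-M_0)\Pi\sigma\|\le\|(I-M_0)\sigma\|$. Hence $\|(I-M)\sigma\|\le3\|(I-M_0)\sigma\|$. Finally, $Ed_A\in\mathcal D(\phi)$, so linearity gives $E\operatorname{bias}(M_0,d_A)\le B(\phi,k)$. □

A filter alone already gives an error bound. Let $M_0$ be any $k$-filter, and let the strength be at least $\varepsilon$. The sign of $(M_0z)_v$ is wrong only if the bias or the noise moves it by at least $1/2$ in the wrong direction. Markov's inequality and the sub-Gaussian tail bound give

$$\text{error of }\{M_0z>0\}\ \le\ 16\,E\operatorname{bias}(M_0,d_A)+e^{-k\varepsilon^2/8}.\tag{4}$$

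Our main result compares the full algorithm with the best possible procedure. Throughout, $C$ and $c$ denote positive universal constants.

**Proposition 2 (main result).** *Let $G$ be any weighted graph, $\phi>0$ and $0<\varepsilon\le1$. Let $R$ be the minimax error on $G$ for any one pair of attribute laws of strength at most $\varepsilon$, and let $r\ge R(\phi)$. Set*

$$k=\min\Big\{\frac n2,\ \max\Big\{1,\frac1{2000\,\varepsilon^2}\Big\}\Big\},\qquad\lambda=\frac{3r}\phi,\qquad\kappa=3\cdot10^4\sqrt{\log(2/\varepsilon)} .$$

*Run the algorithm either*

*(a) with step 3(a), on attributes of strength at least $1000\,\varepsilon$, or*

*(b) with step 3(b), on the binary model with $\|\theta\|\ge1000\sqrt p\,\varepsilon$.*

*Then, for every $\phi$-cohesive $A$, its error is at most*

$$C\,\big(R(\kappa\phi)+r\big)=O\Big(r\sqrt{\log(2/\varepsilon)}\Big).$$

*In case (b), the error is measured up to exchanging the names of the two clusters.*

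This shows that, with somewhat stronger attributes, one algorithm is nearly optimal on all graphs. No eigengap, degree bound or balance condition is needed. The bound is multiplicative, so it remains informative when the minimax error is very small.

## 4 Finite-Sample Analysis

The proof has two main parts. We show that a large value of $B$ forces every procedure to make errors. We then show that noise which survives step 5 also forces every procedure to make errors. We use the following standard facts [8].

- **(F1)** An $L$-Lipschitz function of a standard Gaussian vector has variance at most $L^2$.
- **(F2)** If $Z_1,\dots,Z_N$ are centered Gaussians of variance at most $q$, then $E\max_i|Z_i|\le\sqrt{2q\log2N}$.
- **(F3)** $E_{\mathbb P}Z\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log E_{\mathbb Q}e^Z$. In particular, if $Z$ is $q$-sub-Gaussian under $\mathbb Q$, then $E_{\mathbb P}Z\le\sqrt{2q\,\mathrm{KL}(\mathbb P\|\mathbb Q)}$.
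- **(F4)** If $Z\in[-1,1]$, then $Z-EZ$ is $1$-sub-Gaussian.

### 4.1 Metric Properties

All balls are closed balls of the metric $d$. The first proposition attaches to each object a scale below which it has few neighbors.

**Proposition 3.** *Let $d\le1$ be a squared Euclidean metric, let $1\le k\le n$, and put $h_v=\max_u\{b_u(d)-2d(u,v)\}$. Then*

1. *$b_v\le h_v\le\min\{1,2b_v\}$;*
2. *$|h_u-h_v|\le2d(u,v)$;*
3. *every ball about $v$ of radius less than $h_v/2$ has at most $k$ points.*

*Proof.* If a ball of radius $t$ about $v$ has at least $k$ points, the uniform weights on it form a $k$-average. Convexity then gives $b_v\le t$. In particular $b_v\le1$.

The number $\sqrt{b_v}$ is the distance from $y_v$ to a set that does not depend on $v$. Hence $b_u\le2b_v+2d(u,v)$. These two facts give (1) and (3), and the triangle inequality gives (2). □

A Gaussian projection of the vectors $y_v$ has increments of order $\sqrt d$, but a cheap cut needs increments of order $d$. The next proposition corrects the increments while changing the process only slightly. It is a variant of the structure theorem of [4, 19]; Section 7 gives the history.

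**Proposition 4.** *Let $(U,d)$ be a finite pseudometric space in which every ball of radius $2\rho>0$ has at most $k$ points. Let $g$ be a centered Gaussian process with $E(g_u-g_v)^2\le d(u,v)$. Define*

$$f_v=\frac1{2\rho}\int_0^\rho\Big(\max_{d(u,v)\le t}g_u+\min_{d(u,v)\le t}g_u\Big)\,dt .$$

*Then for all $u,v\in U$,*

$$E(f_v-g_v)^2\le\rho,\qquad E|f_u-f_v|\le4\,d(u,v)\sqrt{\frac{\log2k}{\rho}} .$$

*Proof.* Write $g$ as a linear function of a standard Gaussian vector. Consider the average of the maximum and the minimum of $g_u-g_v$ over the ball of radius $t$ about $v$. It is an odd, $\sqrt t$-Lipschitz function of that vector. It therefore has mean zero, and by (F1) its second moment is at most $t$. Averaging over $t$ proves the first bound.

Let $\delta=d(u,v)$. If $\delta>\rho$, the first bound gives $E|f_u-f_v|\le\sqrt\delta+2\sqrt\rho\le3\delta/\sqrt\rho$. This suffices, since $4\sqrt{\log2}>3$.

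Suppose $\delta\le\rho$. Let $H_v(t)$ be the maximum of $g$ on the ball of radius $t$ about $v$, and let $O_v=\max_{d(u',v)\le2\rho}|g_{u'}-g_v|$. The triangle inequality gives $H_u(t)\le H_v(t+\delta)$. Therefore

$$\int_0^\rho H_u-\int_0^\rho H_v\ \le\ \int_\rho^{\rho+\delta}H_v-\int_0^\delta H_v\ \le\ \delta\,O_v .$$

Apply the same inequality to $-g$, with $u$ and $v$ exchanged, and add. This gives $f_u-f_v\le\delta(O_u+O_v)/2\rho$, and by symmetry the same bound holds for $|f_u-f_v|$. By (F2), $EO_u$ and $EO_v$ are at most $2\sqrt{\rho\log2k}$. □

### 4.2 A Lower Bound for All Procedures

**Proposition 5.** *Let the attributes have strength at most $\varepsilon$. If $1\le k\le n/2$ and $k\varepsilon^2\le1/2000$, then*

$$R\big(2\cdot10^4\sqrt{\log2k}\ \phi\big)\ \ge\ B(\phi,k)/256 .$$

*Proof.* Let $d$ attain the right side of (3), write $B=B(\phi,k)$, and take $h$ from Proposition 3. We construct a random cluster with small expected cut that no procedure can recover.

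*Scales.* For $j\ge1$, put $s_j=2^{-j}$ and

$$V_j=\{v:s_j<h_v\le2s_j\},\qquad U_j=\{v:s_j/2<h_v\le4s_j\}.$$

Then $\sum_js_j|V_j|\ge nB/2$ and $\sum_js_j|U_j|\le\frac72\sum_js_j|V_j|$. Call $j$ *good* if $V_j\neq\emptyset$ and $|U_j|\le7|V_j|$. The other scales carry at most half of $\sum_js_j|V_j|$, so

$$\sum_{j\text{ good}}s_j|V_j|\ge nB/4.\tag{5}$$

*A Gaussian process for one scale.* Fix a good $j$ and write $s=s_j$. Translate the vectors so that $\sum_vy_v=0$, and let $Y$ be their Gram matrix. Put $\tau=2ks$, and let $g$ be a centered Gaussian vector with covariance

$$\Gamma=\tau Y(Y+\tau I)^{-1}.$$

Then $\Gamma\preceq\tau I$. Also $\Gamma\preceq Y$, so $E(g_u-g_v)^2\le d(u,v)$.

We claim that $\Gamma_{vv}\ge s/2$ for $v\in V_j$. Let $m$ be column $v$ of $Y(Y+\tau I)^{-1}$. Then $m\perp\mathbf 1$, and direct calculation gives

$$\Gamma_{vv}=\Big\|y_v-\sum_um_uy_u\Big\|^2+\tau\|m\|^2 .$$

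If $\|m\|^2>1/(2k)$, the second term exceeds $s$. Otherwise $m+\mathbf 1/n$ is a $k$-average, because $k\le n/2$. The first term is then at least $b_v\ge h_v/2>s/2$. This proves the claim.

*A random cluster.* Put $\rho=s/800$. By Proposition 3(3), Proposition 4 applies on $U_j$ and produces $f$.

Let $\chi_v$ be the function of $h_v$ that equals $1$ on $[s,2s]$, vanishes outside $(s/2,4s)$, and is linear on the two remaining intervals. Then $|\chi_u-\chi_v|\le4d(u,v)/s$. With independent $T,T'$ uniform on $[0,1]$, set

$$A_j=\{v\in U_j:\ \chi_v>T,\ f_v>\sqrt\rho\,T'\}.$$

Let $A=A_j$ with probability $s_j$ for each good $j$, and let $A=\emptyset$ otherwise.

*The cut is small.* If $u,v\in U_j$, then $A_j$ separates them with probability at most

$$|\chi_u-\chi_v|+\frac{E|f_u-f_v|}{\sqrt\rho}\le\big(4+3200\sqrt{\log2k}\big)\frac{d(u,v)}{s_j}.$$

If only $u$ lies in $U_j$, the probability is at most $\chi_u=|\chi_u-\chi_v|$, so the same bound holds. If neither does, it is zero. Each object lies in at most three sets $U_j$, so at most six scales contribute to a pair. Hence $E\operatorname{cut}(A)\le2\cdot10^4\sqrt{\log2k}\,\phi$.

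*The true labels are correlated with $g$.* Condition on the choice of a good $j$. For $v\in V_j$, let $\zeta_v=g_v/\sqrt{\Gamma_{vv}}$. Since $\chi_v=1$, the signs of $\sigma_v$ and $g_v$ can differ only if $|g_v|\le|f_v-g_v|+\sqrt\rho$. Therefore

$$E\sigma_v\zeta_v\ \ge\ \sqrt{2/\pi}-4\sqrt{\rho/\Gamma_{vv}}\ \ge\ \sqrt{2/\pi}-\tfrac15\ >\ \tfrac12.\tag{6}$$

*Estimated labels are less correlated with $g$.* Let $\hat\sigma$ be the labels returned by any procedure, and put $Z=\sum_{v\in V_j}\hat\sigma_v\zeta_v$. Let $\mathbb P$ be the true joint law given $j$. Let $\mathbb Q$ be the law in which all attributes are instead drawn from $P_-$, independently of $(g,T,T')$. Then

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le2\varepsilon^2|U_j|\le14\varepsilon^2|V_j| .$$

Under $\mathbb Q$, and given $\hat\sigma$, the variable $Z$ is centered Gaussian. Its variance is at most $\tau\sum_{v\in V_j}\Gamma_{vv}^{-1}\le4k|V_j|$. By (F3),

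$$E_{\mathbb P}Z\le|V_j|\sqrt{112\,k\varepsilon^2}\le|V_j|/4.\tag{7}$$

Let $\ell_j$ be the expected number of mistakes in $V_j$. By (6), (7) and the Cauchy–Schwarz inequality,

$$\frac{|V_j|}4\le E\sum_{v\in V_j}(\sigma_v-\hat\sigma_v)\zeta_v\le\sqrt{4\ell_j|V_j|}.$$

Thus $\ell_j\ge|V_j|/64$. Summing with weights $s_j$ and using (5) gives error at least $B/256$. □

This shows that the tradeoff observed in [21] limits all procedures, including nonlinear and inefficient ones. If no filter has both small inter-cluster weight and small variance, then the graph supports fairly cohesive clusters that cannot be recovered.

### 4.3 The Minimum Cut Step

Proposition 5 needs $k\varepsilon^2$ to be small. Even with attributes stronger by a constant factor, the last term of (4) is then a constant, which may far exceed $R(\phi)$. Step 5 removes this term. The idea of the proof is to treat the algorithm's own mistakes as a new hidden cluster, and to run a near-minimax procedure on it.

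Let $\Xi$ be an $n\times p$ matrix whose entries are independent and $q$-sub-Gaussian given $A$. Let $\eta_v$ be the squared norm of row $v$ of $M\Xi$, and let $\eta(S)=\sum_{v\in S}\eta_v$. The appendix shows that for every fixed $S$,

$$E\exp\Big(\frac{\eta(S)}{9q}\Big)\le\exp\Big(\frac{2p|S|}{9k}\Big).\tag{8}$$

**Proposition 6.** *Let $R,r,\lambda$ be as in Proposition 2, and let $A$ be $\phi$-cohesive. Suppose that $pq\le k/16$ and $q\varepsilon^2\le1/144$. Suppose also that there are random variables $a_v\ge0$ with*

$$\mathbf 1\{v\in\tilde A\triangle A\}\le a_v+\eta_v\quad\text{for all }v.$$

*Then any minimizer in step 5 has error at most $4\bar a+18r$, where $\bar a=\frac1nE\sum_va_v$.*

*Proof.* Let $N=\tilde A\triangle A$ and $D=\hat A\triangle A$ be the mistakes before and after step 5. Comparing the objective at $\hat A$ and at $A$ gives

$$|D\triangle N|+n\lambda\operatorname{cut}(\hat A)\le|N|+n\lambda\operatorname{cut}(A).$$

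Since $\operatorname{cut}(D)\le\operatorname{cut}(\hat A)+\operatorname{cut}(A)$, it follows that

$$|D|+n\lambda\operatorname{cut}(D)\le2|D\cap N|+2n\lambda\operatorname{cut}(A).\tag{9}$$

For the analysis only, draw fresh attributes with hidden cluster $D$ from the laws that define $R$. Apply a procedure whose error on $\phi$-cohesive sets is at most $4r/3$, and call its output $\hat D$. By (1),

$$\frac1nE|D\triangle\hat D|\le\frac{4r}3\Big(1+\frac{E\operatorname{cut}(D)}\phi\Big).\tag{10}$$

Let $\mathbb Q$ be the law in which the fresh attributes all come from $P_-$, independently of everything else. The divergence of the true law from $\mathbb Q$ is at most $2\varepsilon^2E|D|$. Under $\mathbb Q$, the set $\hat D$ is independent of $\Xi$. By (8), the variable

$$Z=\frac{\eta(\hat D)}{9q}-\frac{2p|\hat D|}{9k}$$

therefore satisfies $E_{\mathbb Q}e^Z\le1$. Now (F3) gives, under the true law,

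$$E\,\eta(\hat D)\le\frac{2pq}kE|\hat D|+18q\varepsilon^2E|D|\le\frac18E|\hat D|+\frac18E|D| .$$

We have $|D\cap N|\le|D\triangle\hat D|+\sum_va_v+\eta(\hat D)$ and $|\hat D|\le|D|+|D\triangle\hat D|$. Hence

$$E|D\cap N|\le n\bar a+\frac98E|D\triangle\hat D|+\frac14E|D|.\tag{11}$$

Substitute (10) and (11) into the expectation of (9):

$$\frac{E|D|}{2n}+\lambda E\operatorname{cut}(D)\le2\bar a+3r+\frac{3r}\phi E\operatorname{cut}(D)+2\lambda\phi .$$

With $\lambda=3r/\phi$, the terms in $\operatorname{cut}(D)$ cancel, and the result follows. □

If $\operatorname{cut}(A)\le\phi$ always holds, the tuning parameter $r$ is unnecessary. In place of step 5, minimize $\|x'-\mathbf 1_{\tilde A}\|_1$ over $x'\in[0,1]^V$ subject to $\sum_{u<v} w_{uv}|x'_u-x'_v|\le\phi$. Then threshold $x'$ at a uniform random level. This gives $E|D|\le2E|D\cap N|$ and $E\operatorname{cut}(D)\le2\phi$. By (1) and (11), the error is at most $4\bar a+9R(\phi)$.

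### 4.4 Proof of Proposition 2

If $n/2<1/(2000\varepsilon^2)$, then (2) gives $r\ge1/5$ and the claim is trivial. Otherwise $k\ge1/(2000\varepsilon^2)$. Write $B=B(\phi,k)$. If $k=1$, the identity filter gives $B=0$. If $k>1$, Proposition 5 applies. In both cases $B\le256R(\kappa\phi)$.

*Case (a).* Take $\Xi=\sqrt2(z-\sigma)$, so that $p=1$ and $q=2/(1000\varepsilon)^2$. A mistake at $v$ requires $|(Mz)_v-\sigma_v|\ge1$. Proposition 6 therefore applies with $a_v=2(M\sigma-\sigma)_v^2$. By Proposition 1, $\bar a\le72B$.

*Case (b).* Take $\Xi=\sqrt8\,(X-\sigma\theta^\top)/\|\theta\|$. By (F4), $q=8/\|\theta\|^2$. Thus $pq\le8\cdot10^{-6}/\varepsilon^2\le k/32$.

Write $MX=\sigma\theta^\top+\Delta$. The rows of $\Delta$ satisfy

$$\frac{4\|\Delta_v\|^2}{\|\theta\|^2}\le8(M\sigma-\sigma)_v^2+\eta_v .$$

Let $\mathcal E$ be the event that $\|\Delta\|_F>\sqrt n\|\theta\|/4$. It requires $\|M\sigma-\sigma\|^2>n/64$ or $\eta(V)>n/8$. By Proposition 1, (8) and (2),

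$$\Pr(\mathcal E)\le64\cdot36B+e^{-n/(144q)}\le2304B+4r .$$

Outside $\mathcal E$, the vector $x$ is a nonzero multiple of $MX\omega$, where $\omega$ is a unit leading right singular vector of $MX$. Moreover,

$$\sqrt n\,|\langle\theta,\omega\rangle|\ge\|MX\omega\|-\|\Delta\|_F\ge\sqrt n\|\theta\|-2\|\Delta\|_F\ge\tfrac12\sqrt n\|\theta\| .$$

After exchanging the cluster names if necessary, a mistake at $v$ then requires $\|\Delta_v\|\ge\|\theta\|/2$. Complementing $\tilde A$ complements the minimizers of step 5. So Proposition 6 applies with $a_v=\mathbf 1_{\mathcal E}+8(M\sigma-\sigma)_v^2$, and $\bar a\le2592B+4r$.

In both cases the error is $O(B+r)$, which is $O(R(\kappa\phi)+r)$. Finally, $R(\kappa\phi)\le\kappa r$ by (1). □

## 5 Normalized Cut

We now turn from accuracy to the objective that spectral partitioning is designed to minimize. Let $\pi$ be a positive probability vector on $V$, and define

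$$\operatorname{spread}(d)=\sum_{u,v}\pi_u\pi_vd(u,v),\qquad J(S)=\frac{\operatorname{cut}(S)}{\operatorname{spread}(d_S)}=\frac{\operatorname{cut}(S)}{2\pi(S)\pi(V\setminus S)} .$$

When $\pi$ is proportional to the weighted degrees, $J$ is the normalized cut of [25]. When $\pi$ is uniform, minimizing $J$ is the uniform sparsest cut problem.

For nonconstant $F:V\to\mathbb R$, let $d_F(u,v)=|F_u-F_v|$, and let $\bar F$ be the $\pi$-mean of $F$. Integrating over thresholds, and applying Jensen's inequality, gives

$$\min_{\text{level sets }S\text{ of }F}J(S)\le\frac{w(d_F)}{\operatorname{spread}(d_F)},\qquad\operatorname{spread}(d_F)\ge\sum_v\pi_v|F_v-\bar F|.\tag{12}$$

### 5.1 Rounding

**Proposition 7.** *Let $s>0$ and $k\ge1$, and let $d$ be a squared Euclidean metric with $\operatorname{spread}(d)\ge4s$. Let $h\ge0$ satisfy properties (2) and (3) of Proposition 3, with $\sum_v\pi_vh_v\ge s$. Then a polynomial-time algorithm finds, with probability at least $0.95$, a set $S$ with*
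$$J(S)\le C\sqrt{\log2k}\ \,w(d)/s .$$

*Proof.* Let $U=\{v:h_v\ge s/2\}$. There are three cases, and in each we apply (12).

If $\pi(U)\le1/2$, take $F=h$. Then $\operatorname{spread}(d_F)\ge s/4$ and $w(d_F)\le2w(d)$.

If the ball of radius $s$ about some object $o$ has mass at least $1/4$, take $F=d(\cdot,o)$. The triangle inequality gives $\bar F\ge2s$. Hence $\operatorname{spread}(d_F)\ge s/4$ and $w(d_F)\le w(d)$.

Otherwise, the pairs in $U\times U$ at distance more than $s$ have mass at least $1/8$. Let $g$ be a centered Gaussian process with $E(g_u-g_v)^2=d(u,v)$. Apply Proposition 4 on $U'=\{h>s/4\}$ with $\rho=s/800$. Let $\chi_v$ be $4h_v/s-1$ truncated to $[0,1]$. With an independent uniform phase $\Theta$, put

$$F_v=\chi_v\sin\big(\Theta+f_v/\sqrt s\big)\ \text{ on }U',\qquad F_v=0\ \text{ elsewhere}.$$

Since $|\chi_u-\chi_v|\le8d(u,v)/s$, Proposition 4 gives $Ew(d_F)\le C\sqrt{\log2k}\,w(d)/s$.

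For $u,v\in U$ with $d(u,v)>s$, let $Z=\sin(\Theta+g_u/\sqrt s)-\sin(\Theta+g_v/\sqrt s)$. Then $|Z|\le2$ and $EZ^2=1-e^{-d(u,v)/(2s)}$. Therefore

$$E|F_u-F_v|\ge\tfrac12\big(1-e^{-1/2}\big)-2\sqrt{\rho/s}\ge\tfrac18 .$$

So $\operatorname{spread}(d_F)$ has mean at least $1/64$. It is at most $2$, so it is at least $1/128$ with probability at least $1/256$. By Markov's inequality, $w(d_F)$ exceeds $512$ times its mean with probability at most $1/512$. One trial thus succeeds with probability at least $1/512$, and a constant number of trials suffices. □

### 5.2 Results

**Proposition 8.** *Let $A$ be a fixed set in any weighted graph, with $\beta=\min\{\pi(A),1-\pi(A)\}>0$. Suppose the objects have independent attributes $X_v\in[-1,1]$, with mean $\mu_+$ on $A$ and $\mu_-$ elsewhere, where $|\mu_+-\mu_-|\ge2\varepsilon>0$. A randomized polynomial-time algorithm, given only $G$, $\pi$ and $X$, returns with probability at least $0.9$ a set $S$ with*

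$$J(S)\le C\sqrt{\log(2/\varepsilon)+\log\log(2/\beta)}\ \ J(A).$$

*Proof.* If $G$ is disconnected, return a component. Otherwise, by symmetry, assume $\mu_+>\mu_-$.

The algorithm tries all powers of two for three parameters $\phi$, $\nu$ and $k\le n$, and returns the best set found. The ranges of $\phi$ and $\nu$ are determined by the smallest positive weights, so there are polynomially many trials. Consider

$$\operatorname{cut}(A)\le\phi<2\operatorname{cut}(A),\qquad\beta/2<\nu\le\beta,\qquad s=\nu/200,$$

and let $k$ be the least power of two that is at least $8\varepsilon^{-2}\log(1/s)$. Then $J(A)\ge\phi/(4\beta)$ and $\log2k=O(\log(2/\varepsilon)+\log\log(2/\beta))$. It suffices to find $S$ with $J(S)=O(\sqrt{\log2k}\,\phi/\beta)$.

Add the constraint $\operatorname{spread}(d)\ge\nu$ to $\mathcal D(\phi)$. The metric $d_A$ remains feasible. For each $(\phi,\nu)$, the algorithm also applies Proposition 7 to any feasible metric, with $h\equiv s$ and ball size $n$. This settles the case $k>n$.

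If $k\le n$, solve (3) over the smaller set of metrics, with weights $\pi_v$ in place of $1/n$. If the value is at least $s$, apply Propositions 3 and 7 to the optimal metric.

If the value is less than $s$, let $M_0$ be the optimal filter. The objects that send weight more than $1/4$ to the other cluster have mass at most $16s$. For every other object, the mean of $(M_0X)_v$ lies on the correct side of $(\mu_++\mu_-)/2$ by at least $\varepsilon/2$. By (F4), it falls on the wrong side with probability at most $e^{-k\varepsilon^2/8}\le s$. So, with probability at least $0.95$, some level set $\tilde A$ of $M_0X$ has $\pi(\tilde A\triangle A)\le36s$.

For every level set $\tilde A$, minimize $\pi(S\triangle\tilde A)+(s/\phi)\operatorname{cut}(S)$ by a minimum cut. For the level set above, comparison with $A$ shows that the minimum is at most $37s$. Hence $\operatorname{cut}(S)\le37\phi$ and $\pi(S\triangle A)\le73s\le\beta/2$. It follows that $J(S)\le74\phi/\beta$. □

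This shows that either the links can pool enough attributes to locate the hidden cut, or the obstruction to pooling can be rounded to a good cut. For fixed $\varepsilon$ and $\beta$, however small, the approximation factor is a constant.

## 6 Algorithm Analysis

We examine three ways in which one might hope to improve or simplify these results.

**The factor for normalized cut.** Take attributes $X_v=\pm1$ with mean $\varepsilon\sigma_v$, where $\varepsilon=n^{-1/2}$. Their likelihood ratio against uniform noise has second moment $(1+\varepsilon^2)^n\le e$. By the Cauchy–Schwarz inequality, an algorithm that succeeds with probability $0.9$ on these attributes succeeds with probability at least $0.81/e$ on pure noise.

Proposition 8 therefore contains the $O(\sqrt{\log n})$ approximation of [4] for uniform sparsest cut. Replacing $\log(2/\varepsilon)$ by a function that is $o(\log(1/\varepsilon))$ would improve on that approximation.

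**The factor in the lower bound.** Take $\pi$ uniform and let $J^*=\min_SJ(S)>0$. Say that a graph has *gap $\gamma$* if some squared Euclidean metric has $\operatorname{spread}(d)=1$ and $w(d)\le J^*/\gamma$. A recent preprint [22] constructs graphs with gap $c\sqrt{\log n}/(\log\log n)^3$ for infinitely many $n$.

**Proposition 9.** *Suppose $G$ has gap $\gamma$, where $C\le\gamma\le n$. Take Gaussian attributes of strength $\varepsilon=\sqrt{8\log\gamma/n}$, and let $k=1/(2000\varepsilon^2)$. Then, for some $\phi>0$,*
$$B(\phi,k)\ge\frac{c\,\gamma}{\log\gamma}\,R(\phi).$$

*Proof.* For any object $o$, the function $d(\cdot,o)$ has mean at least $1/2$. By (12), the ball of radius $1/4$ about $o$ therefore has mass at most $4/\gamma$.

Put $t=4\log\gamma$ and $K_{uv}=e^{-td(u,v)}$. This Gaussian kernel matrix is positive semidefinite, and its row sums are at most $5n/\gamma$. The function $1-K$ is a metric, by concavity. It is realized as squared distances by vectors $y'_v$ with Gram matrix $K/2$, and it lies in $\mathcal D(\phi)$ for $\phi=tJ^*/\gamma$.

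For large $\gamma$ we have $k\ge20n/\gamma$. Every $k$-average of the $y'_v$ then has squared norm at most $1/8$, while $\|y'_v\|^2=1/2$. Hence $B(\phi,k)\ge1/8$.

On the other hand, the $n$-filter $\mathbf 1\mathbf 1^\top/n$ has bias at most $\operatorname{cut}(A)/(2J^*)$ on $d_A$. By (4), $R(\phi)\le(8t+1)/\gamma$. □

Together with [22], this shows that the factor $\sqrt{\log k}$ in Proposition 5 is optimal up to $O((\log\log k)^4)$. No other result here depends on [22].

**The need for a filter.** Applying step 5 directly to the attributes, as in classical graph-cut denoising, can lose a factor of order $1/\varepsilon$.

Fix $\varepsilon\le1/8$, put $\phi=4\varepsilon$, and let $n\to\infty$. Join the centers of two equal stars by a link of weight $\phi$, and give each leaf link weight $(1-\phi)/(n-2)$. Let $A$ be one star, and use one binary attribute of mean $\varepsilon\sigma_v$.

- If $\lambda(1-\phi)/(n-2)<1/n$, every leaf follows its own attribute.
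- Otherwise, separating the centers costs at least $2\varepsilon$ and saves at most $\varepsilon/2+o(1)$ with high probability. One center is then mislabeled, along with all of its leaves whose attributes are misleading.

In both cases the error exceeds $1/5$. By (4), averaging within each star has error $O(\varepsilon)$ on every $\phi$-cohesive set.

## 7 Related Work

Most theory for clustering with attributes assumes that the links come from a block model. Examples include covariate-assisted spectral clustering [6], contextual block models [1, 12], and the optimality of belief propagation with symmetric side information [27]. Several of these results are sharper than ours within their models, but they rely on the randomness of the links.

The closest statistical work concerns denoising on a fixed graph. Hütter and Rigollet [18] and Padilla et al. [23] bound the error of total-variation estimators, with matching lower bounds on particular graph families. Fan and Guan [15] obtain minimax rates on all graphs when the link weights lie in the spanning tree polytope and the signal amplitude is unrestricted. We allow arbitrary weights and fix a weak amplitude. We know of no earlier polynomial-time algorithm for this setting that is within a size-independent factor of minimax on every graph, even with stronger attributes.

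Several of our statistical ideas have precedents. Constraining a prior in expectation follows Donoho and Johnstone [13]. Comparing linear estimators with all estimators goes back at least to Donoho, Liu and MacGibbon [14]. The use of (F3) to control data-dependent selection follows Russo and Zou [24]. Minimum cuts have been used to denoise labels [7, 17] and to improve partitions [2].

Our rounding descends from Arora, Rao and Vazirani [4] and Lee [19]. Manurangsi and Trevisan [20] observed that the structure theorem depends only on the number of points in small balls. They used this to obtain an $O(\alpha)$-approximation in time $\exp(n/2^{\alpha^2})\,n^{O(1)}$. Proposition 8 has a corresponding tradeoff, with weak attributes in place of exponential time.

Related single-scale and local-growth embeddings appear in [9, 10]. Concentration of Gaussian maxima over neighborhoods is used in Barak and Steurer's exposition of [4] in [5]. We have not seen the averaged midrange construction of Proposition 4 elsewhere. Our lower bound depends on its property that $f$ stays close to $g$. A dichotomy between finding a cut and certifying small-set expansion, similar in spirit to Proposition 8, appears in [3].

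One weak binary attribute is also the noisy advice model of Cohen-Addad et al. [11] and Ghoshal, Makarychev and Makarychev [16]. They study Max-Cut and other constraint satisfaction problems. The idea of simulating weak advice to transfer hardness is used in [16].

## 8 Discussion and Conclusions

This paper shows that, for two clusters with conditionally independent attributes, a nearly optimal way to combine links and attributes can be computed for each graph. The design criterion is the one suggested by the simulations in [21]: keep the inter-cluster weight small while controlling variance. The same program yields a clustering algorithm, a lower bound for all procedures, and an approximation to the normalized cut.

Several limitations remain. The accuracy guarantee needs attributes stronger than the benchmark's by a constant factor, and by a further $\sqrt p$ when the binary parameters are unknown. Our constants are large, and the filter is dense and expensive to compute. We have evidence that the square-root logarithm is the right factor for the lower bound and for the cut objective, but we have not shown that every polynomial-time algorithm must lose it in accuracy. Settling that question, finding sparse filters, and treating many clusters are natural next steps.

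## Appendix

We derive inequality (8). Condition on $A$. Let $M_S$ consist of the rows of $M$ indexed by $S$, and let $\alpha_i$ be the eigenvalues of $M_SM_S^\top$. By Proposition 1, $\alpha_i\le9/4$ and $\sum_i\alpha_i\le|S|/k$.

Let $\xi$ be one column of $\Xi$, and let $\zeta$ be an independent standard Gaussian vector. Then

$$
\begin{aligned}
E\exp\Big(\frac{\|M_S\xi\|^2}{9q}\Big)
&=E\exp\Big(\sqrt{\tfrac2{9q}}\,\langle M_S^\top\zeta,\xi\rangle\Big)\\
&\le E\exp\Big(\frac{\|M_S^\top\zeta\|^2}9\Big)\\
&=\prod_i\Big(1-\frac{2\alpha_i}9\Big)^{-1/2}\ \le\ \exp\Big(\frac{2|S|}{9k}\Big).
\end{aligned}
$$

The first inequality uses the independence and sub-Gaussianity of the entries of $\xi$. The second uses $(1-t)^{-1/2}\le e^t$ for $0\le t\le1/2$. Multiplying over the $p$ independent columns and averaging over $A$ gives (8). □
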